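\documentclass[journal]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\SGN}{SGN}
\newcommand{\real}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ball}{\mathbb{B}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{A short proof of global asymptotic stability\\
for a mass with Coulomb friction\\
under linearly stabilizing PID control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a point mass with set-valued Coulomb friction, driven by a PID
controller that is stabilizing when the Coulomb term is absent. Bisoffi, Da Lio,
Teel and Zaccarian showed that the set of equilibria of this loop is robustly
globally asymptotically stable. We give a shorter proof under the same
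assumption. One quadratic form is evaluated at two vectors, and the smaller value
turns out to be a locally Lipschitz weak Lyapunov function with quadratic upper
and lower bounds. Stability and global attractivity follow by elementary
calculus, without tracking the succession of stick and slip phases. Robustness is
then obtained, as in the original proof, from a general theorem on differential
inclusions.
\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{ry} friction can hold a mass at rest away from its setpoint,
and integral action is the traditional remedy. While the mass sticks, the
integrator builds up force until motion resumes. The mass may then stop again,
and the cycle may repeat infinitely many times. A convergence proof has to
account for all these transitions, at which the dynamics is not smooth.

The friction models used in control are surveyed in~\cite{olsson}, and Lyapunov
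methods for set-valued friction laws are developed in~\cite{leine}. For a
PID-controlled mass with Coulomb friction, stick-slip limit cycles were excluded
in~\cite{armstrong}. Bisoffi, Da Lio, Teel and Zaccarian~\cite{BDTZ} then proved
that the set of equilibria is robustly globally asymptotically stable whenever
the linear part of the loop is exponentially stable. Their proof of attractivity
rests on a discontinuous Lyapunov-like function. It needs uniqueness of
solutions, a classification of the initial conditions into eleven cases, a
theorem recovering a semicontinuous function from a Dini derivative, and an
integral invariance principle. Stability is proved separately, with a second
function and a partition of the state space.

A simplification was proposed in~\cite{hybrid} (see also the
overview~\cite{stick}). There a smooth weak Lyapunov function becomes available
once a semiglobal dwell time has been established and the loop has been
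represented by a hybrid automaton with logical states and a timer. A brief
argument is also offered in~\cite[Thm.~1]{ruderman}, but it treats repeated
switching by the describing function method, which is an approximation.

In this work we prove the theorem of~\cite{BDTZ} with a single locally Lipschitz
function of the three original states. Its two ingredients come
from~\cite{BDTZ}. The new observation is that, when both are built from the same
matrix, their \emph{minimum} has no jumps, and one matrix identity shows that it
is nonincreasing. Such a function is absolutely continuous along solutions, so
its derivative is needed only at almost every time, and the transitions between
stick and slip never have to be examined. As a result we use no uniqueness
theorem, dwell time, hybrid model, generalized derivative or invariance
principle.

Section~\ref{sec:main} states the model and the result.
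Section~\ref{sec:attr} constructs the Lyapunov function and proves global
attractivity, and Section~\ref{sec:stab} reads stability off the same estimate.

\textit{Notation.} We write $|x|$ for the Euclidean norm, $|x|_{\A}$ for the
distance from $x$ to a set $\A$, and $|x|_P^2:=x^TPx$. The closed unit ball is
$\ball$ and the closed convex hull is $\overline{\mathrm{co}}$. Inequalities
between vectors are componentwise. The function $\sign$ has $\sign(0)=0$, whereas
$\SGN(v):=\{\sign(v)\}$ for $v\ne0$ and $\SGN(0):=[-1,1]$.

\section{Model and main result}
\label{sec:main}

\subsection{The closed-loop model}

Let $s$ be the position error of the mass, $v$ its velocity and $e_i$ the state
of the integrator. After division by the mass, let $k_p$ and $k_i$ be the
proportional and integral gains, $k_v$ the sum of the derivative gain and the
viscous coefficient, and $f_c>0$ the Coulomb level. With $z:=(e_i,s,v)$,
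Newton's law gives the model of~\cite{BDTZ},
\begin{equation}
\label{eq:model}
\dot z\in F(z):=
\begin{bmatrix}
s\\ v\\ -k_ie_i-k_ps-k_vv-f_c\SGN(v)
\end{bmatrix}.
\end{equation}
Solutions are locally absolutely continuous and satisfy the inclusion almost
everywhere. The map $F$ has closed graph, nonempty compact convex values and
linear growth. Hence solutions exist from every point and extend to
$[0,\infty)$ \cite[\S7]{filippov}. We always take them so extended.

\subsection{Main result}

The only hypothesis is the Routh--Hurwitz condition for the linear part
of~\eqref{eq:model}.

\begin{assumption}
\label{ass:gains}
The gains satisfy $k_i>0$, $k_p>0$ and $c:=k_vk_p-k_i>0$.
\end{assumption}

The equilibria of~\eqref{eq:model} then form the compact segment
\begin{equation}
\label{eq:A}
\A:=\{(e_i,s,v):\ s=v=0,\ |e_i|\le f_c/k_i\}.
\end{equation}

\begin{proposition}
\label{prop:main}
If Assumption~\ref{ass:gains} holds, then
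\begin{enumerate}
\item $\A$ is globally attractive: every solution to~\eqref{eq:model} satisfies
$|z(t)|_\A\to0$ as $t\to\infty$;
\item $\A$ is Lyapunov stable: there is $M>0$ such that every solution
to~\eqref{eq:model} satisfies $|z(t)|_\A\le M|z(0)|_\A$ for all $t\ge0$.
\end{enumerate}
\end{proposition}

The two items are proved in Sections~\ref{sec:attr} and~\ref{sec:stab}.
Robustness refers to the inflated dynamics
\begin{equation}
\label{eq:pert}
\dot z\in\overline{\mathrm{co}}\,F(z+\rho(z)\ball)+\rho(z)\ball,
\end{equation}
and the following statement is \cite[Thm.~1]{BDTZ}.

\begin{theorem}
\label{thm:main}
If Assumption~\ref{ass:gains} holds, then $\A$ is robustly globally
$\mathcal{KL}$ asymptotically stable and robustly uniformly globally
asymptotically stable for~\eqref{eq:model}. That is, there are a continuous
$\rho:\real^3\to\real_{\ge0}$, positive outside $\A$, and
$\beta\in\mathcal{KL}$ such that every solution to~\eqref{eq:pert} satisfies
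\begin{equation}
\label{eq:KL}
|z(t)|_\A\le\beta(|z(0)|_\A,t)
\end{equation}
for all $t\ge0$, and $\A$ is uniformly globally stable and uniformly globally
attractive for~\eqref{eq:pert}.
\end{theorem}

We pass from the proposition to the theorem by the same general result
as~\cite{BDTZ}, stated here for systems without jumps.

\begin{fact}
\label{fact:robust}
\cite[Thms.~6.30 and~7.21]{GST} Let $F:\real^n\rightrightarrows\real^n$ be any
locally bounded map with closed graph and nonempty convex values. Let $\A$ be a
compact set that is Lyapunov stable and globally attractive for
$\dot z\in F(z)$. Then there are a continuous $\rho:\real^n\to\real_{\ge0}$,
positive outside $\A$, and $\beta\in\mathcal{KL}$ such that every solution
to~\eqref{eq:pert} satisfies~\eqref{eq:KL} on its domain.
\end{fact}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:main} and Fact~\ref{fact:robust} give~\eqref{eq:KL}, which
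also excludes finite escape times. If $|z(0)|_\A\le r$, then
$|z(t)|_\A\le\beta(r,t)$. Uniform global stability follows from
$\beta(r,t)\le\beta(r,0)$, and uniform global attractivity from
$\beta(r,t)\to0$ as $t\to\infty$.
\end{IEEEproof}

\section{Proof of Prop.~\ref{prop:main}: global attractivity}
\label{sec:attr}

\subsection{Coordinate change and Lipschitz Lyapunov function}

Let $x:=(\sigma,\phi,v)$ with $\sigma:=k_is$ and $\phi:=k_ie_i+k_ps$. Up to two
signs, these are the coordinates of~\cite{BDTZ}. The dynamics becomes
\begin{equation}
\label{eq:x}
\begin{aligned}
\dot\sigma&=k_iv,\\
\dot\phi&=\sigma+k_pv,\\
\dot v&\in-\phi-k_vv-f_c\SGN(v),
\end{aligned}
\end{equation}
and $\A$ becomes $\{x:\sigma=v=0,\ |\phi|\le f_c\}$. The change is linear and
invertible, so it alters distances by bounded factors, and it suffices to prove
Proposition~\ref{prop:main} for $x$.

Consider the matrices
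\begin{equation*}
A:=\begin{bmatrix}0&0&k_i\\1&0&k_p\\0&-1&-k_v\end{bmatrix},\quad
P:=\begin{bmatrix}k_v/k_i&0&1\\0&1&0\\1&0&k_p\end{bmatrix},
\end{equation*}
the first being the linear part of~\eqref{eq:x}. By
Assumption~\ref{ass:gains}, $P$ is positive definite and has \emph{nonnegative
entries}. Let $c_1$ and $c_2$ be its smallest and largest eigenvalues. For all
$y\in\real^3$,
\begin{equation}
\label{eq:id}
y^TPAy=y^T\begin{bmatrix}0&-1&0\\1&0&k_p\\0&-k_p&-c\end{bmatrix}y=-c\,y_3^2 .
\end{equation}

To each $x$ we associate the two vectors
\begin{equation*}
\xi:=\begin{bmatrix}\sigma\\ \phi+f_c\sign(v)\\ v\end{bmatrix},\quad
\eta:=\begin{bmatrix}|\sigma|\\ \max\{|\phi|-f_c,0\}\\ |v|\end{bmatrix}.
\end{equation*}
While the mass slips, $\xi$ is the deviation of $x$ from the equilibrium of the
active affine dynamics. The vector $\eta$ lists the distances from $\A$ along the
three axes. In particular,
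\begin{equation}
\label{eq:dist}
|\eta|=|x|_\A,\qquad \eta_j\le|\xi_j|\quad(j=1,2,3).
\end{equation}
Our Lyapunov function is
\begin{equation}
\label{eq:W}
W(x):=\min\big\{|\xi|_P^2,\ |\eta|_P^2\big\}.
\end{equation}
All we need about it is in the next lemma, proved in
Section~\ref{sec:lemma}.

\begin{lemma}
\label{lem:W}
Under Assumption~\ref{ass:gains}, $W$ is locally Lipschitz, and
\begin{enumerate}
\item $c_1|x|_\A^2\le W(x)\le c_2|x|_\A^2$ for all $x\in\real^3$;
\item along every solution to~\eqref{eq:x},
$\frac{d}{dt}W(x(t))\le-2c\,v(t)^2$ for almost all $t\ge0$.
\end{enumerate}
\end{lemma}

Since $W(x(\cdot))$ is locally absolutely continuous, item~2) can be integrated.
With item~1), this gives for every solution and every $t\ge0$
\begin{equation}
\label{eq:estimate}
c_1|x(t)|_\A^2+2c\int_0^tv(\tau)^2\,d\tau\le c_2|x(0)|_\A^2 .
\end{equation}

\begin{remark}
For $v\ne0$, $|\xi|_P^2$ is the discontinuous function $V$
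of~\cite[Eq.~(18)]{BDTZ}. The term $|\eta|_P^2$ has the form of the auxiliary
function $\hat V$ of~\cite[Eq.~(23)]{BDTZ}, with coefficients on the boundary of
the range selected there, and Case~(ii) below is a matrix form of the estimate
made for $\hat V$. Neither term satisfies Lemma~\ref{lem:W} alone. The first
tends to $f_c^2$ along $(0,0,v)$ as $v\to0$, and the second can increase when the
mass breaks away. Taking minima of Lyapunov candidates is a familiar device for
switched systems~\cite{maxmin}, as is differentiating a Lipschitz function almost
everywhere along solutions~\cite{shevitz}.
\end{remark}

\subsection{Proof of item 1) of Proposition~\ref{prop:main} (global attractivity)}

Fix a solution. By~\eqref{eq:estimate} and compactness of $\A$, $x$ is bounded
and $v^2$ is integrable on $[0,\infty)$. By~\eqref{eq:x}, $\dot v$ is essentially
bounded, so $v^2$ is uniformly continuous. A uniformly continuous integrable
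function tends to zero (Barbalat's lemma, \cite[Lemma~8.2]{khalil}). Hence
$v(t)\to0$.

Consequently $\dot\sigma\to0$, and for each fixed $T>0$, as $t\to\infty$,
\begin{equation*}
\phi(t+T)-\phi(t)=\int_t^{t+T}(\sigma+k_pv)\,d\tau=T\sigma(t)+o(1).
\end{equation*}
Thus $\limsup_{t\to\infty}|\sigma(t)|\le 2\sup|\phi|/T$ for every $T>0$, which
means that $\sigma(t)\to0$.

Now $\dot\phi\to0$ as well, and the last line of~\eqref{eq:x} gives
\begin{equation*}
f_c\ge\Big|\int_t^{t+1}(\dot v+k_vv+\phi)\,d\tau\Big|=|\phi(t)|+o(1).
\end{equation*}
All three entries of $\eta$ therefore tend to zero, and so does $|x(t)|_\A$.
\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:W}}
\label{sec:lemma}

On the plane $v=0$ the cross term of the quadratic form vanishes, and
$|\phi+f|\ge\eta_2$ whenever $|f|\le f_c$. Hence
\begin{equation}
\label{eq:rest}
W(x)=|\eta|_P^2\quad\text{if }v=0,
\end{equation}
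and this remains true if $\sign(0)$ is replaced by $1$ or by $-1$ in $\xi$. On
each closed half-space $\{\pm v\ge0\}$, therefore, $W$ is the minimum of the two
locally Lipschitz functions $|(\sigma,\phi\pm f_c,v)|_P^2$ and $|\eta|_P^2$. It
follows that $W$ is locally Lipschitz on $\real^3$.

\textit{Item 1).} By~\eqref{eq:dist}, both terms in~\eqref{eq:W} are at least
$c_1|x|_\A^2$, and the second is at most $c_2|x|_\A^2$.

\textit{Item 2).} Along a solution, $x$, $\eta$ and $W$ are locally absolutely
continuous functions of time. At almost every $t>0$ they are all differentiable
and~\eqref{eq:x} holds. Fix such a $t$. If a term in~\eqref{eq:W} equals $W$ at
$t$ and is differentiable there, then its derivative is $\dot W$, because that
term minus $W$ has a minimum at $t$.

\emph{Case (i): $v\neq0$ and $W=|\xi|_P^2$ at time $t$.} Since $\sign(v)$ is
constant near $t$, \eqref{eq:x} reads $\dot\xi=A\xi$. By~\eqref{eq:id},
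\begin{equation*}
\dot W=2\xi^TPA\xi=-2cv^2 .
\end{equation*}

\emph{Case (ii): otherwise.} By~\eqref{eq:W} and~\eqref{eq:rest},
$W=|\eta|_P^2$ at time $t$. It suffices to show that
\begin{equation}
\label{eq:sub}
\dot\eta\le A\eta ,
\end{equation}
since $P\eta\ge0$ and~\eqref{eq:id} then give
\begin{equation*}
\dot W=2\eta^TP\dot\eta\le2\eta^TPA\eta=-2cv^2 .
\end{equation*}
The entries $\eta_1$ and $\eta_2$ are $1$-Lipschitz functions of $\sigma$ and
$\phi$, respectively, so
\begin{equation*}
\dot\eta_1\le|\dot\sigma|=k_i\eta_3,\qquad
\dot\eta_2\le|\dot\phi|\le\eta_1+k_p\eta_3 .
\end{equation*}
These are the first two rows of~\eqref{eq:sub}. The third row is
\begin{equation}
\label{eq:third}
\dot\eta_3\le-\eta_2-k_v\eta_3 .
\end{equation}

If $v(t)=0$, the one-sided derivatives $\pm|\dot v|$ of $\eta_3=|v|$ must agree,
so $\dot v=\dot\eta_3=0$. Then~\eqref{eq:x} gives $|\phi|\le f_c$, and both sides
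of~\eqref{eq:third} vanish.

If $v(t)\neq0$, then $\dot\eta_3=-g-k_v\eta_3$, where $g:=f_c+\phi\sign(v)$
satisfies $|g|=|\xi_2|$. Suppose that $g<0$. Then $|g|=|\phi|-f_c=\eta_2$, so
$|\xi_j|=\eta_j$ for every $j$. As $P$ has nonnegative entries, this gives
$|\xi|_P^2\le|\eta|_P^2$ and puts us in Case~(i), a contradiction. Hence
$g=|\xi_2|\ge\eta_2$, which proves~\eqref{eq:third}.
\hfill$\blacksquare$

\section{Proof of Prop.~\ref{prop:main}: stability}
\label{sec:stab}

Dropping the integral in~\eqref{eq:estimate} leaves
\begin{equation*}
|x(t)|_\A\le\sqrt{c_2/c_1}\;|x(0)|_\A,\qquad t\ge0,
\end{equation*}
for every solution to~\eqref{eq:x}. This proves item~2) of
Proposition~\ref{prop:main}.
\hfill$\blacksquare$

\section{Conclusions}

For all gains satisfying the Routh--Hurwitz condition, we reproved robust global
asymptotic stability of the equilibria of a PID-controlled mass with Coulomb
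friction. At almost every time, the minimum in~\eqref{eq:W} is attained by a
vector that obeys the linear part of the dynamics, either as an equation or as a
componentwise inequality. Identity~\eqref{eq:id} covers both possibilities and
yields estimate~\eqref{eq:estimate}, from which both stability and attractivity
follow.

\begin{thebibliography}{12}

\bibitem{armstrong}
B.~Armstrong and B.~Amin, ``PID control in the presence of static friction: A
comparison of algebraic and describing function analysis,'' \emph{Automatica},
vol.~32, no.~5, pp.~679--692, 1996.

\bibitem{stick}
A.~Bisoffi, R.~Beerens, W.~P.~M.~H. Heemels, H.~Nijmeijer, N.~van~de Wouw, and
L.~Zaccarian, ``To stick or to slip: A reset PID control perspective on
positioning systems with friction,'' \emph{Annual Reviews in Control}, vol.~49,
2020.

\bibitem{hybrid}
A.~Bisoffi, R.~Beerens, L.~Zaccarian, W.~P.~M.~H. Heemels, H.~Nijmeijer, and
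N.~van~de Wouw, ``Hybrid model formulation and stability analysis of a
PID-controlled motion system with Coulomb friction,'' in \emph{Proc. IFAC Symp.
Nonlinear Control Systems}, 2019, hal-03028141.

\bibitem{BDTZ}
A.~Bisoffi, M.~Da~Lio, A.~R. Teel, and L.~Zaccarian, ``Global asymptotic
stability of a PID control system with Coulomb friction,'' \emph{IEEE Trans.
Autom. Control}, vol.~63, no.~8, pp.~2654--2661, 2018. Statement and equation
numbers refer to arXiv:1609.09103.

\bibitem{maxmin}
M.~Della~Rossa, A.~Tanwani, and L.~Zaccarian, ``Max-min Lyapunov functions for
switched systems and related differential inclusions,'' \emph{Automatica},
vol.~120, 2020.

\bibitem{filippov}
A.~F. Filippov, \emph{Differential Equations with Discontinuous Righthand
Sides}. Kluwer, 1988.

\bibitem{GST}
R.~Goebel, R.~G. Sanfelice, and A.~R. Teel, \emph{Hybrid Dynamical Systems:
Modeling, Stability, and Robustness}. Princeton University Press, 2012.

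\bibitem{khalil}
H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice Hall, 2002.

\bibitem{leine}
R.~I. Leine and N.~van~de Wouw, \emph{Stability and Convergence of Mechanical
Systems with Unilateral Constraints}. Springer, 2008.

\bibitem{olsson}
H.~Olsson, K.~J. {\AA}str\"om, C.~Canudas~de Wit, M.~G\"afvert, and
P.~Lischinsky, ``Friction models and friction compensation,'' \emph{European
Journal of Control}, vol.~4, no.~3, pp.~176--195, 1998.

\bibitem{ruderman}
M.~Ruderman, ``On convergence analysis of feedback control with integral action
and discontinuous relay perturbation,'' arXiv:2311.03724, 2023.

\bibitem{shevitz}
D.~Shevitz and B.~Paden, ``Lyapunov stability theory of nonsmooth systems,''
\emph{IEEE Trans. Autom. Control}, vol.~39, no.~9, pp.~1910--1914, 1994.

\end{thebibliography}
\end{document}
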